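# LangTower: A Single Static Energy for All Translations in Multi-Source Langevin Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

LangDAug trains one energy-based model for every ordered pair of its $n$ source domains. We ask whether one energy, with no domain label and no time input, can do the work of all $n(n-1)$. Detailed balance forbids even one exact two-way translation. We show that it imposes no restriction on approximate translation. In every dimension $d\ge2$ and for every run length, the transition operators of static Langevin diffusions are dense among **all** Markov operators, with errors measured in total variation. This fails for $d=1$. Entire Markov semigroups can be approximated as well. For $d\ge3$ we determine the price: the least range $\max E-\min E$ of one energy that translates between all pairs of $n$ disjoint domains with error $\varepsilon$ is $\Theta(n^2/\varepsilon^2)$.

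## 1. Introduction

Langevin data augmentation (LangDAug; Tiwary et al., 2025) produces training images by moving samples from one source domain towards another. For each ordered pair $(i,j)$ it learns an energy $E_{ij}$ whose short Langevin run, started in domain $i$, should end in domain $j$. The number of models is therefore quadratic in the number of domains. Its authors list this as a limitation and suggest a shared network conditioned on the domain.

**Is conditioning needed at all? Could all the $E_{ij}$ be the same function?**

There is a strong reason to expect not. Relative entropy to the Gibbs law decreases strictly along a nonstationary Langevin diffusion. A run that goes from domain 1 to domain 2 can therefore never come back exactly.

We show that it can come back with arbitrarily small error. Fine spatial scales can store a clock and a supply of free energy, and one step of the clock barely changes the law of the sample. Our contributions are:

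1. We prove that for $d\ge2$ one static energy can approximate any Markov operator, and any strongly continuous Markov semigroup. For $d\ge3$, an energy of range $R$ achieves error $O(R^{-1/2})$ on inputs and outputs of bounded variation.
2. We identify the best error of one energy on any finite list of translation tasks with a common run length. It equals a Le Cam deficiency.
3. We prove matching upper and lower bounds of order $n^2/\varepsilon^2$ on the range needed for all-pairs translation. The quadratic cost of LangDAug reappears as the height of a single landscape.

## 2. Related Works

### 2.1 Transport by Time-Independent Dynamics

LangDAug builds on the energy-based translation of Zhao & Chen (2021). Nijkamp et al. (2019) treat a short Langevin run as a generator, and Agoritsas et al. (2023) prove moment matching at fixed points of such training.

Ekström et al. (2013) prescribe one marginal of a time-homogeneous generalized diffusion on the line. De Nitti & Fernández-Real (2024) transport one measure to another with an autonomous vector field, which need not be a gradient. These results concern one source and one target. We prescribe the whole transition operator, up to small error, using only a gradient drift and fixed noise.

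For the uniform topology on maps, Rouhvarzi & Kratsios (2025) show that single autonomous flows are nowhere dense on the cube. For the action on densities we obtain the opposite answer.

### 2.2 Microstructure and Thermodynamic Cost

The closest closure theorem we know is that of Camar-Eddine & Seppecher (2002): for $d\ge3$, Dirichlet forms are Mosco limits of isotropic diffusion functionals. We borrow the use of thin conducting fibres from that literature. Their limits are symmetric. Ours are arbitrary, which is possible because our Gibbs laws degenerate.

The construction uses three other known ideas: Rokhlin towers (see Halmos, 1956), hidden states for implementing maps with master equations (Wolpert et al., 2019), and biased random walks as clocks (Barato & Seifert, 2016). The lower bound combines a recurrence argument with the speed limit of Nishiyama & Hasegawa (2025).

## 3. Proposed Methodology

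### 3.1 Problem Setup and Method Overview

We work on the unit torus $\mathbb T^d$ and write $\|\cdot\|$ for the $L^1$ norm. An *energy* is a smooth function $E$, and its *range* is $\operatorname{osc}E=\max E-\min E$. Let $P^E_tf$ be the density at time $t$ of
$$dX_t=-\nabla E(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim f. \tag{1}$$
The $K$-step sampler of LangDAug with step parameter $\beta$ is the Euler scheme for (1) up to time $T=K\beta^2/2$. A *Markov operator* is a positive linear map on $L^1$ that preserves integrals.

Given such an operator $S$, we want $P_T^E\approx S$. We fill space with $m$ finely interleaved layers of chambers, each layer lower in energy than the one before. In time $T$, mass descends one layer and undergoes $S$ on the way. Emptying the top layer and overfilling the bottom one costs $O(1/m)$. An $m$-stage clock in each layer makes the timing error $O(1/m)$ too. There are $m^2$ stages in total, which accounts for the range.

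Fix $T>0$ and a probability density $\phi\in C_c^\infty(0,1)$. Put $\phi_k=\int_{k/m}^{(k+1)/m}\phi$. Throughout the construction, constants $C$ and the meaning of "$m$ large" depend only on $d,T,\phi$. The uniform density on a set $Q$ is $q_Q$.

### 3.2 A Forest for Inter-Domain Traversal

Divide $\mathbb T^d$ into *cells* of side $2^{-m}$, and let $\Pi_m$ average over cells. Let $L=2^{(d+1)m}$. Round the stochastic matrix $\int_{Q'}Sq_Q$ to multiples of $1/L$, keeping its row sums. This gives maps $F_1,\dots,F_L$, each of which translates every cell onto some cell, with
$$\Big\|\frac1L\sum_\alpha q_{F_\alpha Q}-\Pi_mSq_Q\Big\|\le2^{-m}\quad\text{for every cell }Q. \tag{2}$$
Subdivide the cells into *boxes* of side $\delta=2^{-(2d+2)m}$.

A *state* is a triple $a=(B,\omega,k)$. Here $B$ is a box, $\omega$ is a word in $\{1,\dots,L\}$ of length $0\le|\omega|<m$, and $0\le k<m$. There are two kinds of edges:
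$$\text{short: }(B,\omega,k)\to(B,\omega,k+1),\qquad \text{long: }(B,\alpha\omega,m-1)\to(F_\alpha B,\omega,0).$$
Out-degrees are at most one and there is no directed cycle, so the underlying graph is a forest. For large $m$ it has at most $2^{(d+2)m^2}$ states. In-degrees are at most $2^{(2d+1)m}$.

Give $a$ the weight $w_a=\phi_k/(mL^{|\omega|})$. The weights belonging to each box sum to one.

### 3.3 From the Forest to an Energy

The two lemmas of this subsection are proved in Appendix B. Put $h=2^{-(d+3)m^2}$.

**Lemma 3.1 (Layout).** *Let $d\ge2$. There are closed rectangular chambers $\Omega_a\subset B$, with corners in $h\mathbb Z^d$ and mutual distances at least $h$, whose uniform densities $u_a$ satisfy*
$$\Big\|\sum_{a=(B,\cdot,\cdot)}w_au_a-q_B\Big\|\le C\delta. \tag{3}$$
*For some $\rho\le h^2$, a power of two, there are disjoint simple paths in the lattice $\rho\mathbb Z^d$, one for each edge $a\to b$. Each joins the interior of a face of $\Omega_a$ to the interior of a face of $\Omega_b$ and otherwise avoids all chambers. Paths of short edges have length $h$. If $d\ge3$, then $\rho=h^2$ and all lengths are at most $C$.*

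Round each corner of a path with a quarter circle of radius $\rho/2$. The normal discs of radius $\rho/4$ along the resulting curve form a *wire* $W_e$. Let $A$ be the area of such a disc, and let $D_{a,e}$ be the end disc on $\Omega_a$.

Let $\ell_e$ be the length of the curve, and put $\ell=\max(1,\max_e\ell_e)$. Let $s$ be arclength from the tail of $e$, extended to be constant on each disc. Then $2/3\le|\nabla s|\le2$. The unit field $\nabla s/|\nabla s|$ is divergence free and tangent to the side of the wire.

For an edge $e$ with ends $a,b$, in either order, let $\tau_{a,e}=\pm\mathbf 1_{W_e}\nabla s/(A|\nabla s|)$ point away from $a$. With $\langle\cdot\rangle$ denoting an average, the divergence theorem gives
$$\int\tau_{a,e}\cdot\nabla g=\langle g\rangle_{D_{b,e}}-\langle g\rangle_{D_{a,e}}. \tag{4}$$

Put $\lambda=m/T$ and $\Lambda=2^{(2d+3)m}\exp(2m\ell^2)$. Define masses and, for $e:a\to b$, conductances by
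$$M_a=2^k\Lambda^{m-1-|\omega|},\qquad c_e=\begin{cases}2\lambda M_a&e\text{ short},\\ \lambda M_a&e\text{ long}.\end{cases}$$
We regard $c_e/M_a$ as the rate of leaving $a$ through an incident edge $e$. Short edges have rate $2\lambda$ forward and $\lambda$ backward. Long edges have rate $\lambda$ forward, and their backward rates satisfy
$$\sum_{e\text{ long, entering }b}\frac{c_e}{M_b}\le\lambda2^{-m}\exp(-2m\ell^2). \tag{5}$$
The total rate at any state is at most $3\lambda$.

**Lemma 3.2 (Energy).** *There are a smooth function $\pi>0$, Lipschitz functions $\chi_a:\mathbb T^d\to[0,1]$ equal to $1$ on $\Omega_a$, and bounded fields $J_{a,e}$ supported in $\Omega_a$, with the following properties.*

1. *The quantity $\xi_a:=\|\chi_a\pi/M_a-u_a\|$ is at most $C$ if $k=m-1$, and at most $Cm2^{-m}$ otherwise.*
2. *$\int\pi|\nabla\chi_a|^2\le CmM_a$.*
3. *$\int J_{a,e}\cdot\nabla g=\langle g\rangle_{\Omega_a}-\langle g\rangle_{D_{a,e}}$ for smooth $g$, and $\int|J_{a,e}|^2/\pi\le C\delta/M_a$.*
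4. *The field $R_a:=\pi\nabla\chi_a+\sum_{e\ni a}c_e\tau_{a,e}$ satisfies $(\int\pi)(\int|R_a|^2/\pi)\le C\delta^2$.*
5. *If $d\ge3$, then $\operatorname{osc}\log\pi\le Cm^2$.*

Our energy is $E_m=-\log\pi$.

## 4. Theoretical Analysis

**Analysis Overview:** We first show that $E_m$ approximates $S$ (Theorem 4.1), which settles what one energy can do on a list of tasks (Corollary 4.2). We then treat the intermediate times of a run (Theorem 4.3). Finally we bound the range from below (Theorem 4.4) and obtain the order of the cost of sharing an energy (Corollary 4.5). Proofs are in Appendix A.

**Notations:** The source domains are probability densities $\mu_1,\dots,\mu_n$, with $n\ge2$. An energy $E$ is an *$\varepsilon$-translator* if for all $i\ne j$ there is $t_{ij}>0$ with $\|P^E_{t_{ij}}\mu_i-\mu_j\|\le\varepsilon$. Let $\mathcal R(\varepsilon)$ be the infimum of the ranges of all $\varepsilon$-translators.

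**Theorem 4.1.** *Let $d\ge2$ and $T>0$. There is $C=C(d,T)$ such that, for every Markov operator $S$ and integer $m\ge C$, some energy $E_m$ satisfies*
$$\|P_T^{E_m}f-Sf\|\le\frac Cm\|f\|+2\|f-\Pi_mf\|+\|Sf-\Pi_mSf\|\quad\text{for all }f\in L^1.$$
*In particular, $P_T^{E_m}f\to Sf$ for every $f\in L^1$. If $d\ge3$, then also $\operatorname{osc}E_m\le Cm^2$.*

*If $d=1$, some Markov operators are not limits of operators $P_T^E$ in this sense.*

The last two terms are $O(2^{-m})$ when $f$ and $Sf$ have bounded variation.

**Corollary 4.2.** *For $d\ge2$, $T>0$ and probability densities $\mu_i,\nu_i$, $1\le i\le n$,*
$$\inf_E\max_i\|P_T^E\mu_i-\nu_i\|=\inf_{S\text{ Markov}}\max_i\|S\mu_i-\nu_i\|.$$

The right side is the deficiency of Le Cam (1964). Thus, even for overlapping domains, a static Langevin run can do as well as any randomized procedure that sees only the sample.

LangDAug also uses the intermediate laws of a run. These are equally unconstrained by the gradient structure.

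**Theorem 4.3.** *Let $d\ge2$, and let $(S_t)$ be a strongly continuous semigroup of Markov operators. There are energies $E_j$ such that*
$$\sup_{t\le\bar t}\|P_t^{E_j}f-S_tf\|\to0\quad\text{for all }f\in L^1,\ \bar t<\infty.$$

For example, a Langevin bridge can carry a domain almost rigidly around the torus and back to its starting position. Such returns require a large range.

**Theorem 4.4.** *Let $d\ge1$. Suppose $\|\mu_i-\mu_j\|\ge\Delta>0$ for $i\ne j$, and $\int\mu_i\log\mu_i\le H<\infty$ for all $i$. For $0<\varepsilon\le\Delta/16$, every $\varepsilon$-translator satisfies*
$$\operatorname{osc}E\ge\frac{(n-1)^2\Delta^4}{2048\,\varepsilon^2}-H.$$

The run lengths in this bound are arbitrary. Applied to the swap of two cells, it shows that the range $Cm^2$ in Theorem 4.1 is optimal in order.

**Corollary 4.5.** *Let $d\ge3$. Suppose the $\mu_i$ have $BV$ norm at most $V$ and the sets $\{\mu_i>0\}$ are disjoint. For $0<\varepsilon\le\varepsilon_0(d,V)$,*
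$$\frac{n^2}{1024\,\varepsilon^2}\le\mathcal R(\varepsilon)\le C_d\frac{n^2}{\varepsilon^2}.$$
*The upper bound holds with $t_{ij}=(j-i)\bmod n$.*

*Suppose also that each $\mu_i$ is a finite mixture of class densities $\mu_{i,\kappa}$, with weights independent of $i$, and that all $\mu_{i,\kappa}$ are disjoint and have $BV$ norm at most $V$. Then the translator can be chosen to carry every $\mu_{i,\kappa}$ to within $\varepsilon$ of $\mu_{j,\kappa}$.*

## 5. Conclusion

One unconditioned energy can replace all the pairwise energies of LangDAug on disjoint domains, to any positive accuracy and with labels preserved at the endpoints. More generally, static Langevin dynamics approximates every Markov operator exactly when $d\ge2$. Detailed balance determines the cost, which for $d\ge3$ is a range of order $n^2/\varepsilon^2$.

**Limitations:** These are results on expressivity, and we report no experiments. Our energies have extremely fine structure, and we do not claim that contrastive divergence finds them. For fixed smooth $E$ and fixed $T$, the Euler scheme converges in total variation as $K\to\infty$, by Girsanov's theorem and Pinsker's inequality. The upper bounds therefore transfer to LangDAug's sampler with small enough steps. The lower bound is proved for the diffusion only. For $d=2$ we give no upper bound on the range.

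## Impact Statement

This work is theoretical. It suggests one practical caution: coming from a static energy does not by itself guarantee that intermediate samples lie between two domains.

## References

- Agoritsas, Catania, Decelle, Seoane (2023). Explaining the effects of non-convergent MCMC in the training of energy-based models. ICML; arXiv:2301.09428.
- Barato, Seifert (2016). Cost and precision of Brownian clocks. *Phys. Rev. X* 6.
- Bouchitté, Buttazzo (2001). Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.* 3.
- Camar-Eddine, Seppecher (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12.
- De Nitti, Fernández-Real (2024). Optimal transport of measures via autonomous vector fields. arXiv:2405.06503.
- Ekström, Hobson, Janson, Tysk (2013). Can time-homogeneous diffusions produce any distribution? *Probab. Theory Relat. Fields* 155.
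- Halmos (1956). *Lectures on Ergodic Theory*.
- Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Nijkamp, Hill, Zhu, Wu (2019). Learning non-convergent non-persistent short-run MCMC toward energy-based model. NeurIPS.
- Nishiyama, Hasegawa (2025). Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790.
- Rouhvarzi, Kratsios (2025). Autonomous-flow-based generation. arXiv:2511.09902.
- Tiwary, Bhattacharyya, Prathosh (2025). LangDAug: Langevin data augmentation for multi-source domain generalization in medical image segmentation. ICML.
- Wolpert, Kolchinsky, Owen (2019). A space–time tradeoff for implementing a function with master equation dynamics. *Nat. Commun.* 10.
- Zhao, Chen (2021). Unpaired image-to-image translation via latent energy transport. CVPR.

## A. Proof of Theoretical Results

In A.1 and A.2, $P_t=P_t^{E_m}$.

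### A.1 Motion Along the Forest

Let $g$ be smooth with $|g|\le1$. Solve $\partial_tg_t=\pi^{-1}\nabla\cdot(\pi\nabla g_t)$ with $g_0=g$. Then $|g_t|\le1$ and $\int gP_tf=\int g_tf$. Define
$$y_a(t)=\int g_tu_a,\qquad G_a(t)=\frac1{M_a}\int g_t\chi_a\pi .$$
Thus $|y_a|\le1$ and $|G_a-y_a|\le\xi_a$.

**Lemma A.1.** *We have*
$$\dot G_a=\sum_{e=\{a,b\}}\frac{c_e}{M_a}(y_b-y_a)+\mathrm{err}_a,\qquad\int_0^T|\mathrm{err}_a|\,dt\le Cm^22^{-m},$$
*where the sum omits long edges entering $a$.*

*Proof.* Integration by parts, the definition of $R_a$, and (4) give
$$\dot G_a=\sum_{e=\{a,b\}}\frac{c_e}{M_a}\big(\langle g_t\rangle_{D_{b,e}}-\langle g_t\rangle_{D_{a,e}}\big)-\frac1{M_a}\int R_a\cdot\nabla g_t,$$
with all incident edges included. We have $\int_0^T\!\int\pi|\nabla g_t|^2\le\frac12\int\pi$ and $M_a\ge1$. By Cauchy–Schwarz and property 4, the last term has $L^1(0,T)$ norm at most $C\delta$.

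For the disc averages we use the local energy inequality
$$\frac d{dt}\int\chi_a^2g_t^2\pi\le-\int\chi_a^2\pi|\nabla g_t|^2+4\int\pi|\nabla\chi_a|^2.$$
With properties 1 and 2, it gives $\int_0^T\!\int_{\Omega_a}\pi|\nabla g_t|^2\le CmM_a$. Property 3 then gives, for every state and incident edge,
$$\int_0^T\big|y_a-\langle g_t\rangle_{D_{a,e}}\big|\,dt\le C\sqrt{m\delta}.$$
Total rates are at most $3\lambda$, so replacing disc averages by chamber averages costs at most $Cm\sqrt{m\delta}$. By (5), removing the entering long edges costs at most $Cm2^{-m}$. ∎

Define a travelling wave by
$$p_k(t)=\psi(k/m-t/T),\qquad\psi(x)=\int_x^{x+1/m}\phi .$$
The $p_k$ sum to one, and $|\psi|,|\psi'|,|\psi''|\le C/m$. For large $m$, the support of $\phi$ lies in $[2/m,1-2/m]$. Hence $p_k$ vanishes on $[0,T]$ unless $2\le k\le2m-3$.

**Lemma A.2.** *Fix $B,\alpha,\omega$ with $|\omega|\le m-2$. For $0\le k<m$, put $a_k=(B,\alpha\omega,k)$ and $a_{m+k}=(F_\alpha B,\omega,k)$. For $0\le t_1\le T$,*
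$$\Big\|P_{t_1}\sum_kp_k(0)u_{a_k}-\sum_kp_k(t_1)u_{a_k}\Big\|\le\frac Cm .$$

*Proof.* Abbreviate the index $a_k$ to $k$. For $1\le k\le2m-2$, Lemma A.1 reads
$$\dot G_k=\lambda(2y_{k+1}-3y_k+y_{k-1})+\lambda(\mathbf 1_{k=m}-\mathbf 1_{k=m-1})(y_m-y_{m-1})+\mathrm{err}_k .$$
Let $\Phi(t)=\sum_kp_k(t)G_k(t_1-t)$. Evaluating $G,y,\mathrm{err}$ at $t_1-t$ and summing by parts,
$$\begin{aligned}\dot\Phi={}&\sum_k\dot p_k(G_k-y_k)+\sum_ky_k\big[\dot p_k-\lambda(2p_{k-1}-3p_k+p_{k+1})\big]\\&-\lambda(p_m-p_{m-1})(y_m-y_{m-1})-\sum_kp_k\,\mathrm{err}_k .\end{aligned}$$
We bound the four terms in order.

- The first is $O(1/m)$, since $|\dot p_k|\le C/m$ and $\sum_{k<2m}\xi_k\le C$.
- By Taylor's formula, $2p_{k-1}-3p_k+p_{k+1}=-\psi'/m+O(m^{-3})$, while $\dot p_k=-\psi'/T$. Each of the at most $2m$ nonzero brackets is therefore $O(m^{-2})$.
- The third is $O(1/m)$, since $|p_m-p_{m-1}|\le C/m^2$.
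- The fourth has $L^1(0,t_1)$ norm at most $Cm^22^{-m}$.

Hence $|\Phi(0)-\Phi(t_1)|\le C/m$. Replacing $G_k$ by $y_k$ at either endpoint costs $\sum_kp_k\xi_k\le C/m$. The resulting difference is the integral of $g$ against the function in the statement. Take the supremum over $g$. ∎

### A.2 Universality

**Proof of Theorem 4.1.** Let $U_{B,r,k}$ be the average of $u_{(B,\omega,k)}$ over words of length $r$. Then (3) says
$$q_B=\frac1m\sum_{r,k=0}^{m-1}\phi_kU_{B,r,k}+O(\delta), \tag{6}$$
where all errors are in $L^1$.

First let $f=\sum_Bf_Bq_B$ be a probability density that is constant on cells. Put
$$\hat f=\sum_Bf_B\frac1L\sum_\alpha q_{F_\alpha B}=:\sum_B\hat f_Bq_B .$$
By (2), $\|\hat f-\Pi_mSf\|\le2^{-m}$.

Apply $P_t$ to (6). For each layer $r\ge1$, use Lemma A.2 averaged over $\alpha$ and over words of length $r-1$. Each layer has mass $1/m$, so discarding the input layer $r=0$ and completing the sums over $r$ costs $O(1/m)$. For $0\le t\le T$ we obtain
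$$P_tf=\frac1m\sum_B\sum_{r,k=0}^{m-1}\big[p_k(t)f_B+p_{m+k}(t)\hat f_B\big]U_{B,r,k}+O(1/m). \tag{7}$$
At $t=T$ the bracket equals $\phi_k\hat f_B$. By (6), $P_Tf=\hat f+O(1/m)$. Splitting into positive and negative parts gives $\|(P_T-\Pi_mS)f\|\le C\|f\|/m$ for every $f$ that is constant on cells.

For general $f$, write
$$P_Tf-Sf=(P_T-\Pi_mS)\Pi_mf+(P_T-\Pi_mS)(f-\Pi_mf)+(\Pi_mSf-Sf).$$
Markov operators are contractions, so the stated estimate follows. The bound on the range is property 5.

Now let $d=1$. Take three disjoint arcs of equal length. Let $S$ fix the uniform density on the first and swap those on the other two. Suppose $P_T^E$ matches $S$ on each of these densities with error less than $2/3$.

Start one particle uniformly in each arc, and drive all three with the same Brownian motion. Each misses its target arc with probability less than $1/3$. With positive probability all three arrive, and their cyclic order is reversed. This is impossible: after subtracting the noise they solve the same Lipschitz ODE, so they never meet. ∎

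**Proof of Corollary 4.2.** Each $P_T^E$ is a Markov operator, which gives one inequality. Theorem 4.1 gives the other. ∎

**Proof of Theorem 4.3.** For $0\le k<m$, the sum $p_k(t)+p_{m+k}(t)$ is the integral over $[k/m,(k+1)/m]$ of a cyclic shift of $\phi$. Therefore
$$\sum_{k<m}|p_k(t)+p_{m+k}(t)-\phi_k|\le2\|\phi-1\|_{L^1(0,1)} .$$
Compare (7) with (6). For probability densities $f$ constant on cells, this yields
$$\sup_{t\le T}\|P_tf-f\|\le\|\Pi_mSf-f\|+2\|\phi-1\|_{L^1(0,1)}+C/m. \tag{8}$$

Fix finitely many probability densities $f$, a horizon $\bar t$ and $\varepsilon>0$. Choose $T$ so that $\|S_tf-f\|\le\varepsilon$ for these $f$ and all $t\le T$. Choose $\phi$ with $\|\phi-1\|_{L^1(0,1)}\le\varepsilon$. Run the construction with $S=S_T$, and let $m\to\infty$.

Applying (8) to $\Pi_mf$ gives $\sup_{t\le T}\|P_tf-f\|\le3\varepsilon+o(1)$. Strong convergence of contractions gives $P_{jT}f\to S_{jT}f$ for each integer $j\ge0$. For $t=jT+t'\le\bar t$ with $0\le t'<T$,
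$$\|P_tf-S_tf\|\le\|P_{t'}f-f\|+\|P_{jT}f-S_{jT}f\|+\|f-S_{t'}f\|\le4\varepsilon+o(1).$$
A diagonal choice over a countable dense set of densities completes the proof. ∎

### A.3 The Cost of a Shared Energy

**Proof of Theorem 4.4.** Let $\pi=\exp(-E)/\int\exp(-E)$ and $\Sigma=\operatorname{osc}E+H$. Then $\mathrm{KL}(\mu_i\|\pi)\le\Sigma$. For $t>0$, the density $f_t=P^E_t\mu_i$ is smooth and positive. We need
$$\|\partial_tf_t\|\le\frac{\sqrt{\Sigma/2}}t. \tag{9}$$
This follows from Eq. (27) of Nishiyama & Hasegawa (2025). We include a direct derivation.

Put $\zeta=\partial_t\log f_t$, $I=\int f_t\zeta^2$ and $\sigma=\int f_t|\nabla\log(f_t/\pi)|^2$. Entropy dissipation gives $\int_0^t\sigma\le\Sigma$. Both $f_t$ and $\partial_tf_t$ solve the Fokker–Planck equation, so $I'=-2\int f_t|\nabla\zeta|^2$. Also,
$$I=\int\zeta\,\partial_tf_t=-\int f_t\nabla\zeta\cdot\nabla\log(f_t/\pi)\le\sqrt{-\sigma I'/2}.$$
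If $I(t)>0$, then $I>0$ and $(1/I)'\ge2/\sigma$ on $(0,t]$. Hence $1/I(t)\ge2\int_0^t\sigma^{-1}\ge2t^2/\Sigma$. Since $\|\partial_tf_t\|\le\sqrt I$, (9) follows.

Now choose $(i,j)$ so that $t_*=t_{ij}$ is the largest run length. Put
$$N=\Big\lfloor\frac\Delta{16\varepsilon}\Big\rfloor\ge\frac\Delta{32\varepsilon},\qquad t_0=N(t_{ij}+t_{ji})\ge Nt_* .$$
By time $t_0$, the run from $\mu_i$ has made $N$ approximate round trips through $\mu_j$. Contraction gives $\|f_{t_0}-\mu_i\|\le2N\varepsilon\le\Delta/8$. It follows that $\|f_{t_0+t_{il}}-\mu_l\|\le\Delta/4$ for every $l\ne i$.

During $[t_0,t_0+t_*]$, the curve $f_t$ therefore visits $n$ points at mutual distance at least $\Delta/2$. By (9),
$$\frac{(n-1)\Delta}2\le\int_{t_0}^{t_0+t_*}\|\partial_tf_t\|\,dt\le\frac{\sqrt{\Sigma/2}}N .$$
Rearranging proves the theorem. ∎

**Proof of Corollary 4.5.** Here $\Delta=2$. The embedding $BV\subset L^{d/(d-1)}$ bounds $H$ in terms of $d$ and $V$. Theorem 4.4 gives $\mathcal R(\varepsilon)\ge n^2/(512\varepsilon^2)-H$, which is the lower bound for small $\varepsilon$.

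For the upper bound, take indices modulo $n$ and set
$$Sf=\sum_i\mu_{i+1}\int_{\{\mu_i>0\}}f+f\,\mathbf 1_{\{\sum_i\mu_i=0\}} .$$
Then $S\mu_i=\mu_{i+1}$, and $\|\mu_i-\Pi_m\mu_i\|\le C_dV2^{-m}$. Theorem 4.1 with $T=1$ gives $\|P_1^{E_m}\mu_i-\mu_{i+1}\|\le C_d/m$ for $m\ge m_0(d,V)$. Errors add over at most $n-1$ steps, so $m=\lceil C_dn/\varepsilon\rceil$ suffices.

For the statement about classes, define $S$ in the same way with $\mu_{i,\kappa}\mapsto\mu_{i+1,\kappa}$. ∎

## B. Implementation Details

### B.1 Proof of Lemma 3.1

**Chambers.** Remove a margin of width $\delta^2$ from every face of a box. In the remaining cube, stack one slab for each state of the box along the first axis, with gaps of width $h$. Order them so that the two ends of each short edge are consecutive.

Give slab $a$ the smallest positive thickness that is a multiple of $h$ and at least $w_a(\delta-3\delta^2)$. Rounding and gaps use at most $2h\cdot2^{(d+2)m^2}\le\delta^2$, so the slabs fit. Moreover $\sum_aw_au_a\le(1-3\delta)^{-d}q_B$, where the sum is over the states of $B$. Both $\sum_aw_au_a$ and $q_B$ are probability densities, so (3) follows.

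**Paths for $d\ge3$.** Call the cubes of the lattice $h\mathbb Z^d$ *voxels*. For each edge $a\to b$, choose a shortest chain of face-adjacent voxels that starts in $\Omega_a$, ends in $\Omega_b$, and has no other voxel in a chamber. Every slab borders the margin of its box, and margins of adjacent boxes are connected. So the chain has at most $C/h$ voxels. For a short edge it has three, in a row.

Let $\rho=h^2$, and number the edges by distinct integers $1\le j<1/h$. For edge $j$, mark the point $z+j\rho(1,\dots,1)$ in each voxel $z+[0,h]^d$ of its chain. Join consecutive marks, and discard the portions inside the two chambers.

Every point of this path has at least $d-1$ coordinates congruent to $j\rho$ modulo $h$. Since $2(d-1)>d$, paths with different numbers are disjoint.

**Paths for $d=2$.** Cut the torus open into a square containing all chambers in its interior. Draw the short edges straight across their gaps. Then add the long edges one at a time.

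Because the graph is a forest, the chambers and the arcs already drawn form a compact polygonal set with contractible components. Such a set does not separate the open square. We can therefore join unused points on sides of the next two chambers by a simple axis-parallel arc in its complement, with dyadic vertices. At the end, choose $\rho$ so that all vertices lie in $\rho\mathbb Z^2$. ∎

### B.2 Proof of Lemma 3.2

**The fields $J_{a,e}$.** Take the cylinder of height $\rho$ inside $\Omega_a$ with base $D_{a,e}$. Let $z$ be the height and $\nu$ the inward normal. The field $(1-z/\rho)\nu/A$ on this cylinder, paired with $\nabla g$, gives the cylinder average of $g$ minus $\langle g\rangle_{D_{a,e}}$.

Let $X$ be uniform on the cylinder, and let $Y$ be independent and uniform on $\Omega_a$. The vector measure
$$\Xi\mapsto\int_0^1\mathbb E\big[(Y-X)\cdot \Xi((1-\theta)X+\theta Y)\big]\,d\theta$$
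pairs with $\nabla g$ to give $\mathbb Eg(Y)-\mathbb Eg(X)$. It is supported in the convex set $\Omega_a$ and has total mass at most $\sqrt d\,\delta$. Its density is at most $C\rho^{-d}$, because one of $\theta,1-\theta$ is at least $1/2$.

Let $J_{a,e}$ be the sum of these two fields. It satisfies the identity in property 3, with $\|J_{a,e}\|\le C\delta$ and $|J_{a,e}|\le C\rho^{-d}$.

**The functions $\chi_a$.** On the wire of $e:a\to b$, set
$$v_e=m\ell_e,\qquad Z_e=\int_0^{\ell_e}\exp(-v_es)\,ds,\qquad\gamma_e(s)=c_eZ_e\exp(v_es),$$
$$\chi_a(s)=\frac1{Z_e}\int_s^{\ell_e}\exp(-v_es')\,ds',\qquad\chi_b=1-\chi_a .$$
Then
$$\gamma_e\chi_a'=-c_e,\qquad\int_0^{\ell_e}\gamma_e\chi_a\le c_e\min(\ell_e^2,1/m),\qquad\int_0^{\ell_e}\gamma_e\le c_e\ell_e^2\exp(m\ell_e^2). \tag{10}$$
Put $\chi_a=1$ on $\Omega_a$, and $\chi_a=0$ on other chambers and on wires not incident to $a$. This defines a continuous function on the union $\Omega$ of all chambers and wires. Since $Z_e\ge\rho/(3m\ell)$, its gradient there is at most $Cm\ell/\rho$.

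At scale $\rho$, the set $\Omega$ is built from finitely many local patterns: parts of lattice rectangles, straight tubes, quarter turns and perpendicular junctions. Pieces that do not touch are at least $\rho/4$ apart. Hence two points of $\Omega$ at distance $r<\rho/8$ are joined within $\Omega$ by a path of length at most $Cr$.

It follows that $\chi_a$ is $\Gamma$-Lipschitz on $\Omega$, with $\Gamma=Cm\ell/\rho\ge1$. Extend it to $\mathbb T^d$ with the same Lipschitz constant and values in $[0,1]$.

**The weight.** Define
$$\pi_0=\begin{cases}M_a\big(u_a+\sum_{e\ni a}|J_{a,e}|\big)&\text{on }\Omega_a,\\ \gamma_e(s)/(A|\nabla s|)&\text{on }W_e,\\ \eta:=\delta^2/(\Gamma^2\sup_\Omega\pi_0)&\text{elsewhere.}\end{cases}$$
Adding conductivity proportional to the flux $|J|$ is an idea from optimal design (Bouchitté & Buttazzo, 2001). Note that $\sup_\Omega\pi_0\ge1$ and $\eta\le\delta^2$. We check the five properties for $\pi_0$.

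1. The chamber contributes $\sum_e\|J_{a,e}\|\le C\delta2^{(2d+1)m}=C2^{-m}$ to $\xi_a$. The exterior contributes at most $\eta$. By the coarea formula, a wire contributes at most $\frac94M_a^{-1}\int\gamma_e\chi_a\,ds$. By (10), a short wire contributes at most $Cmh^2$. By (10) and (5), all entering long wires together contribute at most $Cm2^{-m}$. An outgoing long wire exists only when $k=m-1$, and contributes at most $\frac94\lambda/m\le C$.

2. Each incident wire contributes $\int\gamma_e(\chi_a')^2ds=c_e$. The total is at most $3\lambda M_a+\eta\Gamma^2\le CmM_a$.

3. On $\Omega_a$ we have $\pi_0\ge M_a|J_{a,e}|$. Hence $\int|J_{a,e}|^2/\pi_0\le\|J_{a,e}\|/M_a\le C\delta/M_a$.

4. By the first identity in (10), $R_a=0$ almost everywhere on $\Omega$. Elsewhere $R_a=\eta\nabla\chi_a$. The product in question is at most $(\sup_\Omega\pi_0)\eta\Gamma^2=\delta^2$.

5. For $d\ge3$ we have $\ell\le C$ and $\log(1/\rho)\le Cm^2$. Thus $M_a$, $c_e$, $Z_e$, $\exp(v_es)$, $A$, $|\Omega_a|$ and $\Gamma$ all lie between $\exp(-Cm^2)$ and $\exp(Cm^2)$. Also $\sum_e|J_{a,e}|\le\exp(Cm^2)$. Two-sided bounds of the same form follow for $\eta$ and $\pi_0$.

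Finally, mollify $\pi_0$. The mollifications stay between the same positive bounds and converge to $\pi_0$ almost everywhere. Keep $\chi_a$, $J_{a,e}$ and $\tau_{a,e}$ fixed. The finitely many integrals in properties 1–4 then converge by dominated convergence. A sufficiently fine mollification $\pi$ satisfies all five properties, with constants at most doubled. ∎
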